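# Dynamic Algorithms for Graph Neural Networks with Non-Contractive Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node representations defined by a non-linear fixed-point propagation can be maintained under edge updates in amortized $O(1/\epsilon)$ time, provided that the propagation is a contraction. This condition can fail for activations as common as GELU.

We determine what happens without it. Suppose the slopes of the activations, multiplied by the damping factor, lie in $[-a,b]$, so that contraction means $\max(a,b)<1$. If only one of $a,b$ is below $1$, we give a deterministic algorithm that keeps the degree-normalized residual below $\epsilon$ in amortized $O(1/\epsilon^2)$ time. This is optimal up to a factor $\log^2(1/\epsilon)$ among algorithms that store the representation explicitly. Moreover, *every* Lipschitz activation beyond the contraction threshold forces update time $\epsilon^{-2+o(1)}$, so the exponent jumps from $1$ to $2$. If both $a$ and $b$ exceed $1$, the problem is PPAD-hard.

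## 1 Introduction

Many scalable Graph Neural Networks (GNNs) propagate input features by a fixed rule and train a classifier on the result. When the graph evolves, the propagated features have to follow it. Banihashem et al. [BHJ+26] study this task for the propagation

$$z=F\big(\alpha s+(1-\alpha)Wz\big),$$

where $W$ is a normalized adjacency matrix and $F$ applies a $K$-Lipschitz activation at each node. They obtain amortized update time $O(1/\epsilon)$, independent of the size of the graph.

Their analysis rests on the inequality $K(1-\alpha)<1$. GELU [HG16] has $K\approx1.129$, so it violates this inequality for $\alpha\le 0.11$. That range includes the value $\alpha=0.1$ used in their experiments. Without contraction there can be many fixed points, and a perturbation can grow as it spreads. This raises a question: *is contraction needed for an update time independent of the graph size, and if not, what does losing it cost?*

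**Our Contributions.** The answer depends on the positive and negative slopes separately. Let all slopes of the activations, multiplied by $1-\alpha$, lie in $[-a,b]$. We ask for a vector whose degree-normalized residual is at most $\epsilon$, which is also the kind of guarantee that the algorithm of [BHJ+26] enforces. For fixed $a,b$ and bounded node values, there are three regimes.

| Slopes | Amortized update time | Reference |
|---|---|---|
| $\max(a,b)<1$ | $O(1/\epsilon)$ | [BHJ+26] |
| $\min(a,b)<1<\max(a,b)$ | $O(\epsilon^{-2})$ and $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$ | Theorems 2.5 and 2.7 |
| $\min(a,b)>1$ | not $\mathrm{poly}(n,1/\epsilon)$ unless PPAD $\subseteq$ FP | Theorem 3.1 |

The algorithm covers GELU, SiLU, and all bounded non-decreasing Lipschitz activations, for every $\alpha$. It makes no assumption on the update sequence. The lower bound in the middle row is unconditional, since it counts coordinates that must change. We also give a polynomial bound for $\min(a,b)=1$. Hence, unless PPAD $\subseteq$ FP, deterministic update time $\mathrm{poly}(1/\epsilon)$ is possible exactly when $\min(a,b)\le1$.

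**Our Techniques.** Plain push operations can cycle without contraction, so we replace each activation by a line of slope $-\mu>-1$ through an *anchor* point on its graph. The resulting linear system is contractive, and pushes solve it. Between pushes, we slide the anchors toward the actual inputs of the nodes. Two potentials pay for the work. The weighted residual pays for pushes, and an energy function pays for the residual that slides create. Each step costs a factor $1/\epsilon$. An edge update raises both potentials by only a constant, whatever the degrees of its endpoints.

For the lower bound, we use dense clusters to turn any slope beyond the threshold into a large gain. Placed along a tree, these clusters spread a constant perturbation over $N$ nodes with amplitude nearly $1/\sqrt N$. Under contraction the amplitude would be $O(1/N)$.

**Related Work.** The push method is due to Andersen, Chung, and Lang [ACL06]. It was made dynamic in [ZLG16] and applied to linear GNNs in [ZWW+22]. The closest work is [BHJ+26]. We use its model and residual potential, as well as the rescaling of endpoints from [ZLG16]. We know of no earlier update-time guarantee for this model without contraction.

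Energy functions for symmetric networks with *monotone* activations are classical [CG83, Hop84], and ours has the form of Hopfield's. Adding a linear term to make a non-linearity monotone is the loop transformation of control theory [Zam66]. Solving an inner problem between small outer steps is standard in nonconvex–concave optimization [LJJ20]. Our algorithm combines these ideas into local operations whose cost can be charged to edge updates. The lower bound uses the fact that the spectral radius of a regular tree grows only as the square root of its degree [Kes59]. The hardness result is a reduction from quadratic min-max optimization, which was recently shown to be PPAD-hard in [BCCH26] and concurrently in [APSY26].

**Relation to other GNN models.** Implicit GNNs usually restrict their parameters so that the fixed point is unique [SGT+08, GCZ+20]. Liu [Liu26] studies the expressive power gained by allowing several equilibria. We also allow several, and the one we maintain may depend on the history of updates.

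## 2 Dynamic Propagation Without Contraction

### 2.1 Preliminaries

The graph $G$ is undirected and unweighted, has $n$ nodes, and has a permanent self-loop at each node. Let $A$ and $D$ be its adjacency and degree matrices. The neighborhood $N(i)$ contains $i$ and has size $d(i)$. Write $\mathrm{vol}(G)=\sum_i d(i)$.

Fix $\alpha\in(0,1)$, $\beta\in[0,1]$, and $s\in\mathbb R^n$. Let $W=D^{-\beta}AD^{\beta-1}$ and $T(z)=F(\alpha s+(1-\alpha)Wz)$, where $F$ applies $f_i$ to coordinate $i$. We call $z$ an *$\epsilon$-fixed point* if

$$|z_i-T(z)_i|\le\epsilon\,d(i)^{1-\beta}\quad\text{for all } i.$$

We work with $x=D^{\beta-1}z$. Let $P=D^{-1}A$, and define the *normalized activations*

$$g_{i,d}(t)=d^{\beta-1}f_i\big(\alpha s_i+(1-\alpha)d^{1-\beta}t\big),\qquad g_i=g_{i,d(i)}.$$

Then $z$ is an $\epsilon$-fixed point exactly when $|x_i-g_i((Px)_i)|\le\epsilon$ for all $i$, and we use the same name for $x$. The *slopes* of a function are its difference quotients. We write $[t]_c=\min(c,\max(-c,t))$.

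We make two assumptions.

- **(A1)** The slopes of every $(1-\alpha)f_i$, and hence of every $g_{i,d}$, lie in $[-a,b]$, where $a,b\ge0$.
- **(A2)** Every $g_{i,d}$ maps $[-B,B]$ into itself.

Suppose $|f_i(t)|\le c_0+c_1|t|$ with $c_1(1-\alpha)<1$. Then $|g_{i,d}(t)|\le c_0+c_1\alpha\|s\|_\infty+c_1(1-\alpha)|t|$, so (A2) holds with

$$B=\frac{c_0+c_1\alpha\|s\|_\infty}{1-c_1(1-\alpha)}.$$

For GELU and SiLU we may take $B=\|s\|_\infty$, $a=0.13$, and $b=1.13$, for every $\alpha$.

Arithmetic operations and evaluations of $f_i$ and $d^{1-\beta}$ take unit time. We assume $\epsilon\le B$. The algorithm requires $\min(a,b)<1$ and uses the parameters

$$\gamma=\frac{1-\min(a,b)}2,\qquad \mu=1-\gamma,\qquad L=1+\max(a,b),$$

$$\eta=\frac{\epsilon}{4L},\qquad \theta=\frac{\gamma\eta}4,\qquad \tau=\frac{\gamma\eta}{2L}.$$

### 2.2 The State

Let $\sigma=1$ if $a\le b$, and $\sigma=-1$ otherwise. Define

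$$\hat g_{i,d}(t)=g_{i,d}(\sigma[t]_B),\qquad m_{i,d}(t)=\hat g_{i,d}(t)+\mu t,$$

and drop the index $d$ when $d=d(i)$. We have $|\hat g_{i,d}|\le B$, and the slopes of $\hat g_{i,d}$ lie in $[-\min(a,b),\max(a,b)]$. Therefore the slopes of $m_{i,d}$ lie in $[\gamma,L]$, and $|m_{i,d}|\le3B$ on $[-2B,2B]$.

The state consists of the vectors $x,y,r$ and the anchors $p\in[-2B,2B]^n$. We write $w_i=m_i(p_i)$.

**Invariant 1.** $y=\sigma Px$.

**Invariant 2.** $x+\mu y+r=w$.

The second invariant says that $x_i+r_i=\hat g_i(p_i)-\mu(y_i-p_i)$. Thus $r_i$ is the residual of node $i$ when its activation is replaced by the line through its anchor.

A state satisfying both invariants is *clean* if $|r_i|\le\theta$ and $|[y_i]_{2B}-p_i|\le\eta$ for all $i$.

**Lemma 2.1.** *In a clean state, $\|x\|_\infty\le2B$ and $x$ is an $\epsilon$-fixed point.*

Proofs omitted from this section appear in Appendix A.

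### 2.3 Residual Propagation

We use two operations, both of which preserve the invariants. A push takes $O(d(i))$ time, and a slide takes $O(1)$ time.

**Algorithm 1: Push$(i)$**

1. Set $\Delta\gets r_i$, $\;x_i\gets x_i+\Delta$, and $r_i\gets0$.
2. For each $j\in N(i)$, set $y_j\gets y_j+\sigma\Delta/d(j)$ and $r_j\gets r_j-\mu\sigma\Delta/d(j)$.

**Algorithm 2: Slide$(i)$**

1. Set $p'\gets p_i+\tau\cdot\mathrm{sign}([y_i]_{2B}-p_i)$ and $\delta\gets m_i(p')-m_i(p_i)$.
2. Set $p_i\gets p'$ and $r_i\gets r_i+\delta$.

We call $d(i)|\delta|$ the *mass* of the slide. The cleanup procedure gives priority to pushes.

**Algorithm 3: Cleanup.** While the state is not clean:

1. If some $i$ has $|r_i|>\theta$, call Push$(i)$.
2. Otherwise, call Slide$(i)$ for some $i$ with $|[y_i]_{2B}-p_i|>\eta$.

Since $\tau<\eta$, the anchors stay in $[-2B,2B]$. Two linked lists of violating nodes let us select each operation in constant time.

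The anchors are needed because the plain rule $x_i\gets g_i((Px)_i)$ can cycle. Take $K_{5,5}$ with self-loops, with $g(t)=[7t]_1$ on the left and $g(t)=-t/2$ on the right. Start with left values $1$ and right values in $[3/8,1/2]$. Updating the right side moves it into $[-1/2,-3/8]$. Updating the left side then sets it to $-1$, and the process repeats with the signs reversed.

### 2.4 Graph Updates

When an edge changes, we keep $x$ and $p$ fixed. Keeping $x$ fixed amounts to the rescaling of $z$ in [ZLG16]. The invariants can then fail only at the two endpoints, where we restore them in constant time.

**Algorithm 4: UpdateEdge$(u,v)$.** Let $\pm$ be $+$ for an insertion and $-$ for a deletion. Update the graph. For each endpoint $i$, with old degree $d$ and opposite endpoint $j$:

1. Set $y_i\gets(d\,y_i\pm\sigma x_j)/(d\pm1)$.
2. Set $r_i\gets m_{i,d\pm1}(p_i)-x_i-\mu y_i$.

### 2.5 Dynamic Algorithm

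**Algorithm 5: Dynamic Propagation**

1. On the initial graph $G_0$, set $x=y=p=0$ and $r_i=m_i(0)$. Call Cleanup.
2. For each edge update, call UpdateEdge and then Cleanup.

We rewrite the output $z_i=d(i)^{1-\beta}x_i$ whenever $x_i$ or $d(i)$ changes. By Lemma 2.1, it is an $\epsilon$-fixed point after each call to Cleanup.

### 2.6 Time Analysis

The first potential is the weighted residual $\Psi=\sum_i d(i)|r_i|$.

**Lemma 2.2.** *During Cleanup, a push at $i$ lowers $\Psi$ by at least $\gamma\theta\,d(i)$. A slide raises $\Psi$ by at most its mass, and its mass is at least $\gamma\tau$.*

*Proof.* A push removes $d(i)|\Delta|$ from $\Psi$ and adds at most $\mu|\Delta|$ for each of the $d(i)$ neighbors. The net decrease is at least $\gamma d(i)|\Delta|$, and $|\Delta|>\theta$. A slide changes only the residual $r_i$, and it does so by $\delta$. Finally, $|\delta|\ge\gamma\tau$ because the slopes of $m_i$ are at least $\gamma$. ∎

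To bound the total mass of the slides, consider the exact solution of the linear system for the current anchors:

$$\bar x=(I+\mu\sigma P)^{-1}w,\qquad \bar y=Rw,\qquad\text{where } R=\sigma P(I+\mu\sigma P)^{-1}.$$

By the Neumann series, $(I+\mu\sigma P)^{-1}$ and $R$ have $\ell_\infty$ operator norm at most $1/\gamma$. The matrix $DR$ is symmetric because every $DP^j$ is. The invariants give $(I+\mu\sigma P)(\bar x-x)=r$, so

$$\|\bar y-y\|_\infty\le\|\bar x-x\|_\infty\le\|r\|_\infty/\gamma.\tag{1}$$

The second potential is the *energy*

$$E=\sum_i d(i)\Big(p_i\,m_i(p_i)-\int_0^{p_i}m_i(t)\,dt\Big)-\frac12\,w^\top DRw.$$

It depends only on the graph and the anchors, so pushes do not change it. From $|p_i|\le2B$, $|m_i|\le3B$, and $\gamma\le1/2$ we get

$$|E|\le\Big(12B^2+\frac{9B^2}{2\gamma}\Big)\mathrm{vol}(G)\le\frac{11B^2}{\gamma}\,\mathrm{vol}(G).\tag{2}$$

**Lemma 2.3.** *During Cleanup, a slide lowers $E$ by at least $\eta/4$ times its mass.*

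**Lemma 2.4.** *Applied to a clean state, UpdateEdge raises $\Psi$ by at most $16LB$ and changes $E$ by $O(LB^2/\gamma)$.*

Together, these lemmas give the upper bound.

**Theorem 2.5 (Total cost).** *Assume (A1), (A2), and $\min(a,b)<1$. Algorithm 5 maintains an $\epsilon$-fixed point over any sequence of $k$ edge insertions and deletions in total time*

$$O\Big(\big(\mathrm{vol}(G_0)+k\big)\cdot\frac{L^4}{\gamma^3}\cdot\frac{B^2}{\epsilon^2}\Big).$$

For GELU and SiLU, the amortized update time is thus $O(\|s\|_\infty^2/\epsilon^2)$, with a constant that does not depend on $\alpha$.

**Corollary 2.6.** *Assume (A1), (A2), and $\min(a,b)=1$. Then an $\epsilon$-fixed point can be maintained in total time $O((\mathrm{vol}(G_0)+k)L^7B^5/\epsilon^5)$.*

We next show that the exponent $2$ cannot be improved. Call two graphs with the same activations and inputs *$N$-separated* if they are two edge updates apart and every $\epsilon$-fixed point of one differs from every $\epsilon$-fixed point of the other in at least $N$ coordinates. Alternating between such graphs forces amortized time $\Omega(N)$ on any algorithm that stores its output explicitly. This holds even if the algorithm is randomized or knows the updates in advance.

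**Theorem 2.7 (Lower bound).** *Fix $\alpha$ and $\beta$. The following hold for all sufficiently small $\epsilon$, with degrees and inputs bounded independently of $\epsilon$.*

1. *Let $f$ be any Lipschitz function whose best Lipschitz constant $K$ satisfies $K(1-\alpha)>1$, and let $\zeta>0$. There are $\Omega(\epsilon^{-2+\zeta})$-separated graphs in which every activation is $f$ or a constant.*
2. *Let $\max(a,b)>1$. There are $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$-separated graphs satisfying (A1) and (A2) with $B=1$.*

Theorem 2.5 bounds the residual rather than the distance to a fixed point, and its time bound is amortized. Both features are necessary.

**Proposition 2.8.** *Let $\beta=1$, $B=1$, and $(a,b)=(0,2)$. Consider algorithms that store their output explicitly.*

1. *Staying within $\ell_\infty$ distance $1/2$ of an exact fixed point requires amortized update time $\Omega(n)$.*
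2. *Maintaining a $\frac1{200}$-fixed point requires worst-case update time $\Omega(n)$.*

## 3 Hardness When Both Slopes Are Large

Our algorithm needs the slopes to stay within the threshold on one side. No efficient algorithm can do without this, even on a static graph.

**Theorem 3.1 (Hardness).** *Fix $a,b>1$ and rational $\alpha,\beta$. Finding an $\epsilon$-fixed point under (A1) and (A2) is PPAD-hard. This holds with $1/\epsilon=\mathrm{poly}(n)$, bounded degrees, $B=O(1)$, and clipped affine activations. Consequently, unless PPAD $\subseteq$ FP, no deterministic algorithm has initialization time and amortized update time polynomial in $n$ and $1/\epsilon$.*

*Proof sketch.* We simulate projected gradient descent-ascent on a quadratic polynomial. Each variable becomes a complete bipartite cluster whose internal feedback has gain exactly one. The cluster is then at rest only if its external input vanishes or its value is at a boundary. Increasing activations give maximizing variables, and decreasing activations give minimizing variables. Large clusters need slopes only slightly above $1$ in absolute value. The full proof is in Appendix B.

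## 4 Conclusion

Contraction is not needed to maintain non-linear propagation in time independent of the graph size. Crossing the threshold on one side raises the update exponent from $1$ to $2$, and crossing it on both sides makes the problem PPAD-hard. Some questions remain. First, a factor $\log^2(1/\epsilon)$ separates our bounds. Second, we do not know the optimal exponent when $a$ or $b$ equals $1$. Third, the lower bound in Theorem 2.7 does not cover algorithms that compute coordinates only on request. We have also not evaluated the algorithm experimentally.

## A Omitted Lemmas and Proofs of Section 2

### A.1 The Upper Bound

**Proof of Lemma 2.1.** Let $X=\|x\|_\infty$. Since $|y_i|\le X$, we have $|y_i-p_i|\le\eta+(X-2B)^+$. Invariant 2 gives $x_i=\hat g_i(p_i)-\mu(y_i-p_i)-r_i$, and so

$$X\le B+\eta+\theta+(X-2B)^+.$$

Since $\eta+\theta<B$, this rules out $X>2B$. Hence $X\le B+\eta+\theta$ and $|y_i-p_i|\le\eta$. It follows that

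$$|x_i-\hat g_i(y_i)|=|m_i(p_i)-m_i(y_i)-r_i|\le L\eta+\theta.$$

Also $(Px)_i=\sigma y_i$ and $|y_i-[y_i]_B|\le\eta+\theta$, so $|\hat g_i(y_i)-g_i((Px)_i)|\le L(\eta+\theta)$. The two errors sum to at most $4L\eta=\epsilon$. ∎

**Proof of Lemma 2.3.** Let the anchor of $i$ move from $p$ to $p'$, and let $\delta=m_i(p')-m_i(p)$. Since $m_i$ is increasing, $\int_p^{p'}m_i\ge(p'-p)m_i(p)$ for either direction of movement. So the sum in $E$ changes by at most $d(i)p'\delta$. By the symmetry of $DR$, the quadratic term changes by $-d(i)\delta\bar y_i-\frac12d(i)R_{ii}\delta^2$. As $|R_{ii}|\le1/\gamma$, the total change is at most

$$d(i)\Big(\delta\,(p'-\bar y_i)+\frac{\delta^2}{2\gamma}\Big).$$

Suppose $p'>p$, so that $\delta>0$. Then $[y_i]_{2B}>p+\eta>-2B$, which implies $y_i>p+\eta$. A slide happens only when $\|r\|_\infty\le\theta$, so (1) gives $|\bar y_i-y_i|\le\eta/4$. Since $\tau\le\eta/4$, we obtain $\delta(p'-\bar y_i)\le-|\delta|\eta/2$. The case $p'<p$ gives the same inequality by symmetry.

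Finally, $|\delta|\le L\tau=\gamma\eta/2$, so $\delta^2/(2\gamma)\le|\delta|\eta/4$. The change in $E$ is therefore at most $-d(i)|\delta|\eta/4$. ∎

**Lemma A.1.** *For $d\ge1$ and $|t|\le2B$, we have $|(d+1)\,m_{i,d+1}(t)-d\,m_{i,d}(t)|\le4LB$.*

*Proof.* Let $c=((d+1)/d)^{1-\beta}\in[1,1+1/d]$. By definition, $g_{i,d}(t)=c\,g_{i,d+1}(t/c)$. For $|t|\le B$, assumptions (A1) and (A2) give

$$|g_{i,d}(t)-g_{i,d+1}(t)|\le(c-1)B+\max(a,b)\,(1-1/c)B\le LB/d.$$

Thus $d\,|m_{i,d+1}(t)-m_{i,d}(t)|\le LB$ for all $t$. Adding $|m_{i,d+1}(t)|\le3B$ proves the claim. ∎

**Proof of Lemma 2.4.** Primes denote quantities after the update. At an endpoint $i$ with opposite endpoint $j$,

$$d'(i)r_i'-d(i)r_i=\big(d'(i)w_i'-d(i)w_i\big)\mp x_i\mp\mu\sigma x_j.$$

By Lemmas A.1 and 2.1, this is at most $4LB+4B\le8LB$ in absolute value. Summing over both endpoints gives the bound on $\Psi$.

By Lemma A.1, the sum in $E$ changes by at most $2(2B+2B)\cdot4LB=32LB^2$.

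For the quadratic term, set $c=Dw$ and $C=D+\mu\sigma A$, so that $C\bar x=c$. Since $\mu R=I-(I+\mu\sigma P)^{-1}$,

$$\mu\,w^\top DRw=c^\top w-c^\top\bar x.$$

The matrices $C$ and $C'$ are symmetric, so $\bar x^\top(C'-C)\bar x'=c'^\top\bar x-c^\top\bar x'$. Therefore

$$c'^\top\bar x'-c^\top\bar x=(c'-c)^\top(\bar x+\bar x')-\bar x^\top(C'-C)\bar x'.\tag{3}$$

We bound the factors on the right.

- Lemma A.1 gives $\|c'-c\|_1\le8LB$.
- Lemma 2.1 and (1) give $\|\bar x\|_\infty\le3B$.
- We have $\|\bar x'\|_\infty\le\|w'\|_\infty/\gamma\le3B/\gamma$.
- The matrix $C'-C$ has four non-zero entries, each at most $1$ in absolute value.

Hence (3) is $O(LB^2/\gamma)$ in absolute value. The same identity with $(D,w)$ in place of $(C,\bar x)$ shows that $c^\top w$ changes by $O(LB^2)$. Since $\mu\ge1/2$, the claim follows. ∎

**Proof of Theorem 2.5.** Let $V=\mathrm{vol}(G_0)+k$, so that every graph in the sequence has volume at most $2V$. Consider any finite prefix of the execution. By (2) and Lemma 2.4, the slides lower the energy by $O(VLB^2/\gamma)$ in total. By Lemma 2.3, their total mass is

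$$O\Big(\frac{VLB^2}{\gamma\eta}\Big).$$

Each slide has mass at least $\gamma\tau=\gamma^2\eta/(2L)$, so there are $O(VL^2B^2/(\gamma^3\eta^2))$ slides.

The potential $\Psi$ is non-negative and starts at no more than $BV$. Edge updates add at most $16LBk$ to it, and slides add at most their total mass. Since $\eta\le B$, these three amounts sum to $O(VLB^2/(\gamma\eta))$. By Lemma 2.2, dividing by $\gamma\theta=\gamma^2\eta/4$ bounds the time spent on pushes by $O(VLB^2/(\gamma^3\eta^2))$.

These bounds hold for every prefix, so each call to Cleanup terminates. Substituting $\eta=\epsilon/(4L)$ gives the running time, and Lemma 2.1 gives correctness. ∎

**Proof of Corollary 2.6.** Multiply every activation by $1-\epsilon/(2LB)$. This preserves (A2) and makes $\gamma=\epsilon/(4LB)$. Apply Theorem 2.5 with accuracy $\epsilon/2$. The output has $\|x\|_\infty\le2B$, and the original $g_i$ is bounded by $LB$ on $[-2B,2B]$. Undoing the scaling therefore changes each residual by at most $\epsilon/2$. ∎

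### A.2 The Lower Bounds

**The construction.** Fix integers $q\ge2$, $M\ge1$, $h\ge1$, and $d\ge M+q^2+2$. Take the complete $q^2$-ary tree with levels $0,\dots,h$. Replace each tree node by a copy of $K_{M,M}$, called a *cluster*, and join corresponding nodes of adjacent clusters. This is a Cartesian product of bipartite graphs, so it is bipartite. Call its nodes *active*, and let $H$ be its adjacency matrix without self-loops.

Add self-loops, and attach pendant nodes until every active node has degree $d$. All active nodes have the same normalized activation $g$. We require a point $c$ at which $g$ is differentiable and $g(c)=c$. Each pendant node has the constant activation $2^{1-\beta}c$, so its normalized value is $c$. One additional isolated node has the constant activation $2^{1-\beta}(c+\rho)$, where $\rho>0$. This is the graph $G^0$.

Fix a node $o$ in the root cluster. It has at least one pendant neighbor. To obtain $G^1$, detach one such neighbor and attach the additional node in its place.

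Define $\phi(t)=(g(c+t)-c)/t$, with $\phi(0)=g'(c)$. Let $\kappa(t)=\phi(t)/(d-\phi(t))$.

**Lemma A.2.** *Let $\ell\in\{2,3\}$, and suppose that:*

- *$|\phi(t)|\le d/2$ and $|\kappa(t)|\le1/(M+2q)$ for all $t$;*
- *on $[-2\rho,2\rho]$, the function $\kappa$ has constant sign and $|\kappa(t)|\ge1/(M+\ell q)$.*

*Put $\Gamma=(h+2)q^{h+1}$ if $\ell=2$, and $\Gamma=(3q)^{h+1}$ if $\ell=3$. If $\epsilon\le\rho/(16d^3\Gamma)$, then $G^0$ and $G^1$ are $q^{2h}$-separated.*

*Proof.* Let $x$ be an $\epsilon$-fixed point of $G^\chi$, where $\chi\in\{0,1\}$. For active $i$, put $u_i=x_i-c$ and $t_i=(Px)_i-c$. Then

$$|u_i-\phi(t_i)t_i|\le\epsilon,\qquad |d\,t_i-u_i-(Hu)_i-\chi\rho\mathbf 1_{i=o}|\le d\epsilon,$$

where the second error comes from the pendant nodes. Let $\mathcal K=\mathrm{diag}(\kappa(t_i))$. Combining the two relations and solving for $u_i$ gives

$$u=\mathcal K(Hu+\chi\rho e_o)+\nu,\qquad\|\nu\|_\infty\le d\epsilon+2\epsilon\le2d\epsilon.\tag{4}$$

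Set $\bar H=H/(M+2q)$, so that $|\mathcal KH|\le\bar H$ entrywise.

*The effect of the error.* Let $v_j=q^{h-j}-1/q$, and let $v$ be the vector equal to $v_j$ on level $j$. We have $v_j>0$ for $j\le h$ and $v_{h+1}=0$. Hence every entry of $(M+2q)v-Hv$ on level $j$ is at least

$$2qv_j-v_{j-1}-q^2v_{j+1}=\frac{(q-1)^2}{q}\ge\frac12.$$

Since $M+2q\le d$, we get $\mathbf 1\le2d(I-\bar H)v$. Multiplying by $\bar H^N$ and telescoping gives $\sum_{N\ge0}\bar H^N\mathbf 1\le2d\,v$. We may therefore expand (4) as a convergent series and obtain

$$|u-\chi\rho\,\xi|\le4d^2\epsilon\,v,\qquad\text{where }\xi=\sum_{N\ge0}(\mathcal KH)^N\mathcal Ke_o.\tag{5}$$

*The signal stays small.* Let $\xi^{(\ell)}=\sum_{N\ge0}H^Ne_o/(M+\ell q)^{N+1}$. This non-negative vector solves $(M+\ell q)\xi^{(\ell)}=H\xi^{(\ell)}+e_o$. By the symmetry of the tree, its sum over a cluster depends only on the level $j$. Call this sum $S_j$. Summing the equation over a cluster gives

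$$\ell q\,S_j=S_{j-1}+q^2S_{j+1}\quad(0\le j\le h),\qquad S_{-1}=1,\quad S_{h+1}=0.$$

For $\ell=2$, the solution is $S_j=q^{-j-1}(h+1-j)/(h+2)$. For $\ell=3$, we have $S_j\ge S_{j-1}/(3q)$. In both cases $S_h\ge1/\Gamma$.

Now $|\xi|\le\xi^{(2)}\le1/2$ entrywise, so (5) gives $|u_i|\le\rho/2+4d^2q^h\epsilon\le\rho$. Pendant values are within $\rho+\epsilon$ of $c$. Hence $|t_i|\le2\rho$ for every active $i$.

*The signal reaches the leaves.* By the last bound, all diagonal entries of $\mathcal K$ have the same sign and absolute value at least $1/(M+\ell q)$. Since $H$ is bipartite, all walks from $o$ to a given node have the same parity. So the terms of $\xi_i$ do not cancel, and $|\xi|\ge\xi^{(\ell)}$.

Thus, for any $\epsilon$-fixed point of $G^1$, each leaf cluster contains a node $i$ with

$$|u_i|\ge\frac{\rho}{2M\Gamma}-4d^2\epsilon>4d^2\epsilon.$$

Here we used (5), $v_h<1$, and $M<d$. For any $\epsilon$-fixed point of $G^0$, inequality (5) gives $|u_i|\le4d^2\epsilon$ on all leaf clusters. There are $q^{2h}$ leaf clusters, and active nodes have the same degree in both graphs. So the two vectors $z$ differ in at least $q^{2h}$ coordinates. ∎

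**Proof of Theorem 2.7.** *Part 1.* Let $\Lambda=K(1-\alpha)>1$. Choose $q\ge4$ with $2\ln q/\ln(3q)\ge2-\zeta$, and set $M=\lfloor d/\Lambda\rfloor-1-2q$. Because $\Lambda>1$, a sufficiently large constant $d$ satisfies $M\ge1$, $d\ge2\Lambda$, and $d\ge M+q^2+2$.

Define $\Lambda'<\Lambda$ by $d/\Lambda'=d/\Lambda+1$. The constant $K$ is the essential supremum of $|f'|$. So $f$ is differentiable at some $t_0$ with $(1-\alpha)|f'(t_0)|>\Lambda'$. Give each active node the activation $f$ and the input $s_i=(t_0-(1-\alpha)f(t_0))/\alpha$, and let $c=d^{\beta-1}f(t_0)$. Then $g(c)=c$ and $g'(c)=(1-\alpha)f'(t_0)$.

For all $t$ we have $|\phi(t)|\le\Lambda\le d/2$, and therefore $|\kappa(t)|\le1/(d/\Lambda-1)\le1/(M+2q)$. Choose a constant $\rho>0$ such that on $[-2\rho,2\rho]$ the function $\phi$ has constant sign and $|\phi|\ge\Lambda'$. On this interval,

$$\frac1{|\kappa(t)|}\le\frac d{\Lambda'}+1=\frac d\Lambda+2\le M+2q+4\le M+3q.$$

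Apply Lemma A.2 with $\ell=3$ and the largest admissible $h$. Then $(3q)^h=\Theta(1/\epsilon)$, so $q^{2h}=\Omega(\epsilon^{-2+\zeta})$.

*Part 2.* Let $\varsigma=1$ if $b>1$, and $\varsigma=-1$ otherwise. Take $q=2$, $d=M+6$, and $\phi_0=\varsigma d/(M+4+\varsigma)$. Since $\phi_0\to\varsigma$ as $M\to\infty$, a sufficiently large constant $M$ gives $\phi_0\in[-a,b]$ and $|\phi_0|\le2$.

Use $f(t)=[\phi_0t/(1-\alpha)]_1$ at the active nodes, with $s=0$, $c=0$, and $\rho=1/(4d)$. All activations are bounded by $1$, so (A2) holds with $B=1$. The value $\phi(t)$ always lies between $0$ and $\phi_0$, and it equals $\phi_0$ on $[-2\rho,2\rho]$. Moreover, $\phi_0/(d-\phi_0)=\varsigma/(M+4)$. Hence Lemma A.2 applies with $\ell=2$. The largest admissible $h$ has $h2^h=\Theta(1/\epsilon)$, so $4^h=\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$. ∎

**Proof of Proposition 2.8.** For $\beta=1$, the normalized activations do not depend on the degrees. Both instances use a star whose leaves have $g(t)=[t]_1$. Let $X$ be the value at the center.

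*Part 1.* Give the center $g(t)=[t]_1$, and join it to one of two constant nodes, which have values $1$ and $-1$. In an exact fixed point, every leaf equals $X$. The equation at the center then forces $X$ to equal the attached constant. Exchanging the constants takes two updates and moves every value in the star by $2$.

*Part 2.* Let $\epsilon=1/200$. Give the center $g(t)=[2t]_1$, together with $3N-1$ leaves and $2N$ constant neighbors. Initially these constants are all $-1$. Replace them one at a time by constant nodes of value $1$, using two updates each time. Their mean $\lambda$ increases from $-1$ to $1$.

The map $t\mapsto[(t+X)/2]_1$ is a $\frac12$-contraction with fixed point $[X]_1$, and $|X|\le1+\epsilon$. So each leaf is within $3\epsilon$ of $X$. Initially and after each replacement, we therefore have

$$\big|X-[1.2X+0.8\lambda]_1\big|\le7\epsilon.$$

This forces $X<-0.9$ when $\lambda=-1$, and $X>0.9$ when $\lambda=1$. If $|X|\le0.9$, the clipping is inactive, and so $|X+4\lambda|\le35\epsilon<0.2$. Hence $X\in[-0.9,-0.2]$ requires $\lambda>0$, while $X\in[0.2,0.9]$ requires $\lambda<0$.

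If every replacement moved $X$ by at most $0.7$, then $X$ would visit the first of these intervals and later the second. This is impossible because $\lambda$ increases. So some replacement moves $X$ by more than $0.7$ and changes every leaf. ∎

## B Hardness When Both Slopes Are Large

We use the following result.

**Theorem B.1 ([BCCH26, Theorem 5.1]).** *Let $Q$ be a multilinear polynomial of degree two in $N$ variables, with coefficients in $[-1,1]$, in which each variable occurs in at most three monomials. Let $\varsigma_i=1$ for the maximizing variables and $\varsigma_i=-1$ for the minimizing variables. For inverse-polynomial $\delta$, it is PPAD-hard to find $u\in[0,1]^N$ such that*

$$\varsigma_i\,\partial_iQ(u)\,(t-u_i)\le\delta\quad\text{for all $i$ and all }t\in[0,1].\tag{6}$$

An affine change of variables preserves (6), so we replace $[0,1]$ by $[-1,1]$. Up to an additive constant, we may then write

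$$Q(u)=\sum_{\{i,j\}}Q_{ij}u_iu_j+\sum_ic_iu_i,$$

with $|Q_{ij}|\le1$, $|c_i|\le2$, and at most three non-zero $Q_{ij}$ for each $i$. In particular, $|\partial_iQ|\le5$ on $[-1,1]^N$.

The next lemma removes the effect of a self-loop. A node $v$ of degree $d$ is a *$(\kappa,c)$-gate* if its normalized activation is

$$g_v(t)=\Big[\frac{\kappa d\,t+c}{1+\kappa}\Big]_1.$$

Its slopes lie between $0$ and $\kappa d/(1+\kappa)$. Let $S_v=\sum_{j\in N(v)\setminus\{v\}}x_j$.

**Lemma B.2.** *If $v$ is a $(\kappa,c)$-gate with $|\kappa|\le1/3$, then every $\epsilon$-fixed point satisfies $|x_v-[\kappa S_v+c]_1|\le2\epsilon$.*

*Proof.* Put $Y=\kappa S_v+c$ and $\psi(t)=[(\kappa t+Y)/(1+\kappa)]_1$, so that $|x_v-\psi(x_v)|\le\epsilon$. The map $\psi$ is a $\frac12$-contraction. Writing $\psi(t)=[t+(Y-t)/(1+\kappa)]_1$ shows that $[Y]_1$ is its fixed point. Hence $|x_v-[Y]_1|\le\epsilon+\frac12|x_v-[Y]_1|$. ∎

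**Proof of Theorem 3.1.** Choose a constant $M\ge4$ with $(M+4)/(M-2)\le\min(a,b)$. For each variable $i$, create sets $U_i$ and $U_i'$ of $M$ nodes each, joined by a complete bipartite graph. For each non-zero $Q_{ij}$, create a node $v_{ij}$ adjacent to all of $U_i\cup U_j$. Put

$$M_i=M+\frac{\varsigma_i}8\sum_jQ_{ij},$$

so that $|M_i-M|\le3/8$. Assign gates as follows.

| Node | Degree | $\kappa$ | $c$ |
|---|---|---|---|
| $v_{ij}$ | $2M+1$ | $Q_{ij}/(8M)$ | $0$ |
| in $U_i'$ | $M+1$ | $\varsigma_i/M$ | $0$ |
| in $U_i$ | at most $M+4$ | $\varsigma_i/M_i$ | $\varsigma_ic_i/(8M_i)$ |

Every gate has $|\kappa|\le1/3$ and slopes of absolute value at most $(M+4)/(M-2)$, so (A1) holds. With $s=0$, a gate is realized by

$$f_v(t)=\Big[\frac{\kappa d\,t/(1-\alpha)+d^{1-\beta}c}{1+\kappa}\Big]_{d^{1-\beta}}.$$

These activations are bounded by a constant, so (A2) holds with $B=O(1)$. If $d^{1-\beta}$ is irrational, we round it to within $\epsilon$. This preserves the slopes and changes only the constants in the $O(\epsilon)$ terms below.

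Let $x$ be an $\epsilon$-fixed point. Let $u_i$ be the average of $x$ over $U_i$, clipped to $[-1,1]$. The clipping changes the average by at most $\epsilon$. By Lemma B.2,

$$x_{v_{ij}}=\frac{Q_{ij}(u_i+u_j)}8+O(\epsilon),\qquad x_v=\varsigma_iu_i+O(\epsilon)\quad\text{for }v\in U_i'.$$

Therefore every $v\in U_i$ has

$$S_v=\varsigma_iMu_i+\frac18\sum_jQ_{ij}(u_i+u_j)+O(M\epsilon)=\varsigma_iM_iu_i+\frac{\partial_iQ(u)-c_i}8+O(M\epsilon).$$

Let $Z_i=\varsigma_i\partial_iQ(u)$ and $u_i^+=[u_i+Z_i/(8M_i)]_1$. Applying Lemma B.2 to the nodes of $U_i$ and averaging gives $|u_i-u_i^+|=O(\epsilon)$.

Since $u_i^+$ is a projection onto $[-1,1]$, every $t\in[-1,1]$ satisfies

$$\Big(u_i+\frac{Z_i}{8M_i}-u_i^+\Big)(t-u_i^+)\le0.$$

Hence $Z_i(t-u_i^+)\le16M_i|u_i-u_i^+|$. Using $|Z_i|\le5$, we conclude that

$$Z_i(t-u_i)\le(16M_i+5)\,|u_i-u_i^+|=O(M\epsilon).$$

Taking $\epsilon$ to be a sufficiently small constant multiple of $\delta$ yields (6). The graph has $O(N)$ nodes and bounded degree, which proves PPAD-hardness.

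Finally, a dynamic algorithm solves this static instance by starting from the self-loops alone and inserting the $O(N)$ remaining edges. This gives the last claim of the theorem. ∎
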